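\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\coker}{Coker}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\begin{frontmatter}
\title{On the staircase algorithm for singular multiparameter eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Atkinson's operator determinants turn a nonsingular $k$-parameter eigenvalue problem into a joint eigenvalue problem for commuting matrices. Since the work of Muhi\v{c} and Plestenjak in 2010, singular problems have been solved by first reducing the operator determinants with the row and column compressions of a staircase algorithm. We determine for which $k$ this is valid in exact arithmetic. For $k=2$ and finitely many eigenvalues, every order of compressions gives commuting matrices with the correct eigenvalues, multiplicities and joint Jordan structure. For each $k\ge3$ there is a problem without eigenvalues on which every order fails. Its pencils can be chosen regular if $k\ge4$, and for $k=3$ we give regular pencils on which both two-phase orders fail. We then correct the algorithm for all $k$ and all problems with finitely many eigenvalues. Finally, we show that Cardinal's column reduction of Bezout matrices, without Mourrain's modification, does not always compute the quotient algebra of a square polynomial system with finitely many zeros.
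\end{abstract}
\end{frontmatter}

\section{Introduction}

For $k\ge2$, a \emph{$k$-parameter eigenvalue problem} is a system
\begin{equation}\label{W}
W_i(\lambda)v_i:=(A_{i0}+\lambda_1A_{i1}+\cdots+\lambda_kA_{ik})v_i=0,\qquad i=1,\ldots,k,\tag{W}
\end{equation}
with square matrices $A_{ij}$ acting on $V_i=\CC^{n_i}$. Let $p_i=\det W_i$. The pencil $W_i$ is \emph{regular} if $p_i\not\equiv0$. We call every common zero of $p_1,\ldots,p_k$ in $\CC^k$ an \emph{eigenvalue}. The \emph{multiplicity} of an isolated eigenvalue is its multiplicity as a zero of these polynomials.

Let $A_{ij}^\dagger$ denote the action of $A_{ij}$ on the $i$th factor of $V=V_1\otimes\cdots\otimes V_k$. The \emph{operator determinants} $\Delta_0,\ldots,\Delta_k$ are defined by
\begin{equation}\label{Delta}
c_0\Delta_0+\cdots+c_k\Delta_k=
\det\begin{bmatrix}c_0&\cdots&c_k\\ A_{10}^\dagger&\cdots&A_{1k}^\dagger\\ \vdots&&\vdots\\ A_{k0}^\dagger&\cdots&A_{kk}^\dagger\end{bmatrix}.\tag{$\Delta$}
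\end{equation}
If $\Delta_0$ is invertible, then the matrices $\Delta_j\Delta_0^{-1}$ commute and their joint eigenvalues are the eigenvalues of (\ref{W}) \cite{Atkinson}.

In many applications, such as linearized polynomial problems \cite{MPquad}, polynomial systems \cite{BiRoots} and flutter analysis \cite{Pons}, all matrices (\ref{Delta}) are singular. Muhi\v{c} and Plestenjak \cite{MPquad} proposed to adapt Van Dooren's staircase algorithm \cite{VanDooren} and compress the operator determinants simultaneously until $\Delta_0$ becomes invertible. This approach is used for any number of parameters in \cite{MultiParEig}. There are several variants, and our results concern the following formulation.

\begin{definition}\label{def:stair}
A \emph{tuple} $D=(D_0,\ldots,D_k)$ consists of linear maps $D_j:X\to Y$ between finite-dimensional spaces. It is \emph{nonsingular} if $D_0$ is bijective.
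\begin{enumerate}
\item[a)] A \emph{column step} picks $z\ne0$ with $D_0z=0$ and passes to the induced maps $X/\CC z\to Y/\operatorname{span}(D_1z,\ldots,D_kz)$.
\item[b)] A \emph{row step} picks a functional $y\ne0$ with $yD_0=0$ and passes to the restrictions $\bigcap_j\Ker(yD_j)\to\Ker y$.
\end{enumerate}
A \emph{run of the staircase algorithm} applies such steps to $\Delta=(\Delta_0,\ldots,\Delta_k)$ until it reaches a nonsingular, possibly empty, tuple $\widetilde D$. Its \emph{output} consists of the matrices $\Gamma_j=\widetilde D_j\widetilde D_0^{-1}$, $j=1,\ldots,k$.

A \emph{column-first} run makes column steps as long as possible and then row steps. A \emph{row-first} run does the opposite. These are the \emph{two-phase} runs.
\end{definition}

In practice one uses unitary transformations and compresses a whole kernel at once, which is a succession of such steps. We assume exact arithmetic throughout.

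To say what the output should be, put $S=\CC[\lambda_1,\ldots,\lambda_k]$ and
$$F_i=S^{n_i}/W_iS^{n_i},\qquad M=F_1\otimes_S\cdots\otimes_SF_k.$$
The fibre of $M$ at $\mu\in\CC^k$ is $\bigotimes_i\coker W_i(\mu)$, so the support of $M$ is the set of eigenvalues. The module also records the multiplicities (Lemma \ref{lem:mult}) and the structure of the root subspaces; see \cite{GK} for the dual construction in the nonsingular case.

\begin{definition}
Matrices $\Gamma_1,\ldots,\Gamma_k$ \emph{represent} a finite-dimensional $S$-module if, in some basis, they are the matrices of multiplication by $\lambda_1,\ldots,\lambda_k$. For a problem with finitely many eigenvalues, a run is \emph{exact} if its output represents $M$.
\end{definition}

For $k=2$ and coprime $p_1,p_2$, the eigenvalues of (\ref{W}) are the common regular eigenvalues of the pencils $\Delta_j-\lambda_j\Delta_0$. This was proved for simple eigenvalues in \cite{MP2}, and in general, after a generic change of parameters, by Ko\v{s}ir and Plestenjak \cite{KP}. These results motivate the algorithm, but they do not describe its output. In particular, they do not show that the $\Gamma_j$ commute or have the right size. Linearized quadratic two-parameter problems were analysed in \cite{MPquad}.

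We show that for $k=2$ every run is exact, and we also identify the output when $p_1$ and $p_2$ have a common factor (Theorem \ref{thm:two}). For every $k\ge3$ it can happen that no run is exact, even with regular pencils if $k\ge4$ (Theorem \ref{thm:all}). For $k=3$, both two-phase orders can fail on regular pencils with a single simple eigenvalue (Theorem \ref{thm:three}). For every $k$ and finitely many eigenvalues, a few further rank computations correct the output (Theorem \ref{thm:repair}).

Section \ref{sec:aux} contains elementary properties of the steps and of $M$. In Section \ref{sec:complex} we introduce the main tool: each step modifies a complex of sheaves on $\PP^k$ along the hyperplane at infinity. Sections \ref{sec:two} and \ref{sec:more} treat $k=2$ and $k\ge3$. In Section \ref{sec:bez} we turn to the reduction of Bezout matrices that goes back to Cardinal \cite{CardinalThesis,Cardinal}.

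\section{Auxiliary results}\label{sec:aux}

Two tuples are \emph{equivalent} if they differ by changes of bases in $X$ and $Y$. We call $D'$ a \emph{summand} of $D$ if $D$ is equivalent to a block diagonal tuple $D'\oplus D''$. We will use three immediate facts.
\begin{itemize}
\item If each $W_i$ has a diagonal block $W_i'$, possibly rectangular, then the operator determinants of $W_1',\ldots,W_k'$ form a summand of $\Delta$.
\item Transposing all $W_i$ transposes $\Delta$ and exchanges row and column steps.
\item Appending a linear combination of $D_0,\ldots,D_k$ to a tuple does not change the steps. In particular, a new parameter with the scalar equation $\lambda_{k+1}-c=0$ only appends $c\Delta_0$.
\end{itemize}

Let $X_*(D)$ be the largest subspace $X'\subset X$ such that $D_jX'\subset D_0X'$ for all $j$. It exists because this condition is preserved by sums. It is also preserved by projections onto summands, so $X_*(D'\oplus D'')=X_*(D')\oplus X_*(D'')$.

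\begin{lemma}\label{lem:steps}
Let $D$ be a tuple.
\begin{enumerate}
\item[a)] A nonsingular summand of $D$ remains a summand after any sequence of steps.
\item[b)] Suppose that there is a vector $z$ with
\begin{equation}\label{rigid}
D_1z=\cdots=D_kz=0,\qquad D_0z\notin\sum_{j\ge1}D_jX_*(D).
\end{equation}
Then every row-first run on $D$, or on any $D\oplus D'$, ends with a tuple that has the $1\times1$ summand $(1,0,\ldots,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Right and left null vectors of $D_0$ have no component in a nonsingular summand. A step therefore changes only the complementary summand.

b) Condition (\ref{rigid}) passes to direct sums, so we consider $D$ only. Write $X_*=X_*(D)$. If $yD_0=0$, then $y$ vanishes on all $D_jX_*$. By induction, $X_*$ survives all row steps. These stop when $D_0$ is onto, so they stop exactly at the restriction $X_*\to D_0X_*$.

We have $z\in X_*$. Choose a functional $y$ on $D_0X_*$ with $yD_0z=1$ and $yD_jX_*=0$ for $j\ge1$. The decompositions $X_*=\CC z\oplus\Ker(yD_0)$ and $D_0X_*=\CC D_0z\oplus\Ker y$ exhibit the summand, and a) applies.\qed
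\end{proof}

\begin{lemma}\label{lem:mult}
Let $\mu$ be an isolated eigenvalue of multiplicity $m$. For $i=0,\ldots,k$, the localization at $\mu$ of
$$M_i=F_1\otimes_S\cdots\otimes_SF_i\otimes_SS/(p_{i+1},\ldots,p_k)$$
has dimension $m$. In particular, this holds for $M_k=M$.
\end{lemma}

\begin{proof}
We work over the local ring at $\mu$, where $p_1,\ldots,p_k$ is a system of parameters. Let $C$ be a Cohen--Macaulay module, and let $W$ be an $n\times n$ matrix whose determinant vanishes at $\mu$ but on no component of the support of $C$. Then $\det W$ is injective on $C$, so $W$ is injective on $C^n$. Hence $C^n/WC^n$ is Cohen--Macaulay of dimension one less.

It follows that $C=F_1\otimes\cdots\otimes F_{i-1}\otimes S/(p_{i+1},\ldots,p_k)$ is Cohen--Macaulay of dimension one, and that $p_i$ is injective on it. We have $M_i=C^{n_i}/W_iC^{n_i}$ and $M_{i-1}=C/p_iC$.

The length of the cokernel minus the length of the kernel is additive in $C$ and vanishes when $C$ has finite length. When $C$ is a one-dimensional domain, it has the same value for $W_i$ and for $\det W_i$ \cite[Lemma A.2.6]{Fulton}. A prime filtration of $C$ now shows that $M_i$ and $M_{i-1}$ have equal length. The length of $M_0$ is $m$ by definition.\qed
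\end{proof}

\section{Complexes on the projective space}\label{sec:complex}

Let $x_0,\ldots,x_k$ be homogeneous coordinates on $\PP^k$, with $\lambda_j=x_j/x_0$, and let $H=\{x_0=0\}$. By a \emph{complex} we mean an object of the bounded derived category of coherent sheaves on $\PP^k$; see \cite[Chapter 3]{Huybrechts}. Every complex $L$ defines a tuple $T(L)$, consisting of the maps on hypercohomology
$$x_j:\HH^0(L(-1))\to\HH^0(L),\qquad j=0,\ldots,k.$$

Let $K$ be the tensor product of the $k$ complexes
$$\textstyle\sum_jx_jA_{ij}:V_i\otimes\OO(-1)\to V_i\otimes\OO,$$
placed in degrees $-1$ and $0$. It is exact wherever one of these maps is invertible. On $\CC^k$, its cohomology sheaf $\mathcal H^0(K)$ corresponds to $M$. The next lemma is an instance of the known construction of determinantal formulas from complexes of sheaves \cite{ES}; see \cite{BFMT} for a related treatment of (\ref{W}). We give a direct proof.

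\begin{lemma}\label{lem:K}
The tuple $T(K)$ is equivalent to $\Delta$.
\end{lemma}

\begin{proof}
We have $K^{-r}=V\otimes\Lambda^r\CC^k\otimes\OO(-r)$ with differential $\sum_jx_jd_j$. Here $d_j=\sum_iA_{ij}^\dagger\otimes\iota_i$, where $\iota_i$ is contraction with the $i$th coordinate. The $d_j$ anticommute and have square zero. Among the sheaves $\OO(-r)$ with $0\le r\le k+1$, the only nonzero cohomology groups are $H^0(\OO)$ and $H^k(\OO(-k-1))$. Thus
$$\HH^0(K)=H^0(K^0)=V,\qquad \HH^0(K(-1))=H^k(K^{-k}(-1))=V.$$

Write \v{C}ech cochains for the standard covering as $\sum_{J\ne\emptyset}\theta_Jc_J$, where $\theta_0,\ldots,\theta_k$ are exterior variables that anticommute with the $d_j$. The total differential is
$$\partial=\sum_j(\theta_j+x_jd_j)=\sum_jx_j\eta_j,\qquad \eta_j=d_j+\theta_j/x_j.$$
The $\eta_j$ also anticommute and have square zero.

For $z\in V=V\otimes\Lambda^k\CC^k$ put $c=\eta_0\cdots\eta_kz$. Its $\theta$-free term $d_0\cdots d_kz$ is zero, and $\partial c=0$. So $c$ is a cocycle of degree zero for $K(-1)$. Its top component is $z/(x_0\cdots x_k)$, so it represents $z$.

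Let $b$ be the same product with $\eta_m$ omitted. Then $\partial b=(-1)^mx_mc$. Write $b=b_0+b'$, where $b_0\in V$ is the $\theta$-free term and $b'$ is a cochain for $K$. Then $x_mc$ is cohomologous to $(-1)^m\sum_j\theta_jb_0$, which represents the global section $(-1)^mb_0$. Expanding the product of the $d_j$ gives $(-1)^mb_0=\pm\Delta_mz$, with a sign that depends only on $k$.\qed
\end{proof}

After a step, the tuple need not consist of operator determinants. The key observation is that it still comes from a complex.

\begin{lemma}\label{lem:cone}
If $D$ is obtained from $T(L)$ by a sequence of steps, then $D$ is equivalent to $T(L')$ for a complex $L'$ that is isomorphic to $L$ on $\CC^k$.
\end{lemma}

\begin{proof}
Consider a column step. The vector $z\in\HH^0(L(-1))$ is a morphism $\OO(1)\to L$. Since $x_0z=0$, it factors through the cone $\OO_H(1)$ of $x_0:\OO\to\OO(1)$. Let $L'$ be the cone of the resulting morphism $\OO_H(1)\to L$. It agrees with $L$ outside $H$. For $m=-1,0$ we have exact sequences
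$$H^0(\OO_H(m+1))\to\HH^0(L(m))\to\HH^0(L'(m))\to H^1(\OO_H(m+1))=0.$$
The image of the first map is $\CC z$ for $m=-1$, and it is spanned by $x_1z,\ldots,x_kz$ for $m=0$. Hence $T(L')$ is the result of the step.

For a row step put $L^\vee=R\mathcal Hom(L,\OO(-k)[k])$. Serre duality gives
$$\HH^0(L(m))^*=\HH^0(L^\vee(-1-m)),$$
so $T(L^\vee)$ is the transpose of $T(L)$. The operation $L\mapsto L^\vee$ is an involution and commutes with restriction to $\CC^k$. We can therefore dualize, make a column step, and dualize again.\qed
\end{proof}

\begin{lemma}\label{lem:split}
If (\ref{W}) has finitely many eigenvalues, then $\Delta$ has a summand $(I,G_1,\ldots,G_k)$ in which $G_1,\ldots,G_k$ represent $M$.
\end{lemma}

\begin{proof}
The support of $K$ is the disjoint union of a finite subset of $\CC^k$ and a closed subset of $H$. A complex splits along such a decomposition \cite[Lemma 3.9]{Huybrechts}, say $K=K_f\oplus K_\infty$. Sheaves with finite support have no higher cohomology, so $T(K_f)=T(\mathcal H^0(K_f))$. This tuple is equivalent to $(1,\lambda_1,\ldots,\lambda_k)$ acting on $M$. Now apply Lemma \ref{lem:K}.\qed
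\end{proof}

\section{Relation between the output and the eigenvalues for two parameters}\label{sec:two}

Let $M_{\rm fin}$ be the largest finite-dimensional submodule of $M$.

\begin{theorem}\label{thm:two}
Let $k=2$ and let at least one of $W_1,W_2$ be regular. Then the output of every run of the staircase algorithm represents $M_{\rm fin}$. In particular:
\begin{enumerate}
\item[a)] $\Gamma_1$ and $\Gamma_2$ commute and, up to simultaneous similarity, do not depend on the run.
\item[b)] Their joint eigenvalues are eigenvalues of (\ref{W}), and every isolated eigenvalue occurs with its multiplicity.
\item[c)] If (\ref{W}) has finitely many eigenvalues, then every run is exact.
\end{enumerate}
\end{theorem}

\begin{proof}
We first note a property of any coherent sheaf $\mathcal G$ on $\PP^2$.
\begin{itemize}
\item[$(*)$] If $x_0:H^0(\mathcal G(-1))\to H^0(\mathcal G)$ is onto, then every global section of $\mathcal G(-1)$ is supported on a finite subset of $\CC^2$.
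\end{itemize}
Indeed, let $\mathcal A\subset\mathcal G(-1)$ be generated by the global sections $s$. Then $\mathcal A(1)$ is generated by the sections $x_js$, and each of them has the form $x_0s'$. Hence $\mathcal A(1)=x_0\mathcal A$. By Nakayama's lemma the support of $\mathcal A$ misses $H$, so it is finite.

By Lemmas \ref{lem:K} and \ref{lem:cone}, the final tuple of the run is $T(L)$ for a complex $L$ that agrees with $K$ on $\CC^2$. Its cohomology sheaves are supported on $H\cup\{p_1=p_2=0\}$, which is a curve. They therefore have no cohomology in degrees above one. Put $\mathcal M=\mathcal H^0(L)$ and $\mathcal E=\mathcal H^{-1}(L)$. The hypercohomology spectral sequence gives exact sequences
\begin{equation}\label{ses}
0\to H^1(\mathcal E(m))\to\HH^0(L(m))\to H^0(\mathcal M(m))\to0,\qquad m=-1,0.
\end{equation}
They are compatible with multiplication by the $x_j$, and $x_0$ is bijective on the middle terms.

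It follows that $x_0$ is onto on the right-hand terms. Let $\mathcal F\subset\mathcal M$ be the largest subsheaf with finite support in $\CC^2$. It corresponds to $M_{\rm fin}$. By $(*)$,
$$H^0(\mathcal M(-1))=H^0(\mathcal F(-1)),\qquad H^0(\mathcal M)=x_0H^0(\mathcal F(-1))=H^0(\mathcal F).$$
So the right-hand terms of (\ref{ses}) form the nonsingular tuple $T(\mathcal F)$. Consequently $x_0$ is also bijective on the left-hand terms. It remains to show that these are zero.

Let $\mathcal E'=\mathcal Ext^1(\mathcal E,\OO(-3))$. Since $\mathcal E$ is a torsion sheaf, Serre duality gives $H^1(\mathcal E(m))^*=H^0(\mathcal E'(-m))$. Thus $x_0:H^0(\mathcal E')\to H^0(\mathcal E'(1))$ is bijective. By $(*)$, all global sections of $\mathcal E'$ have finite support.

Choose a nonzero form of degree $e$ that annihilates $\mathcal E$, and let $C$ be the possibly nonreduced curve that it defines. The sequence
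$$0\to\OO(-3)\to\OO(e-3)\to\OO_C(e-3)\to0$$
gives $\mathcal E'\cong\mathcal Hom(\mathcal E,\OO_C(e-3))$. A plane curve has no embedded points, so this sheaf has no nonzero section with finite support. Hence $H^0(\mathcal E')=H^0(\mathcal E'(1))=0$, and $T(L)$ is equivalent to $T(\mathcal F)$.

This proves the main assertion, and with it a) and c). At an isolated eigenvalue, $M_{\rm fin}$ and $M$ have the same localization, so b) follows from Lemma \ref{lem:mult}.\qed
\end{proof}

The theorem makes no assumption on the behaviour at infinity or on the choice of parameters. It therefore applies to any linearization of a polynomial two-parameter problem with finitely many eigenvalues. It also says which points of a common curve of $p_1$ and $p_2$ are returned.

\begin{example}
Let $E_{ab}$ be the $4\times4$ matrix units and $N=E_{12}+\lambda_1E_{13}+E_{34}$. The last example of \cite[Section 5]{KP} is
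$$W_1=(\lambda_1+\lambda_2)I+N,\qquad W_2=(\lambda_1+\lambda_2)I+E_{12}+E_{34}.$$
Here $F_2$ is the sum of two copies of $S/(\lambda_1+\lambda_2)^2$. On $F_1=\CC[\lambda_1]^4$, the polynomial $(\lambda_1+\lambda_2)^2$ acts as $N^2=\lambda_1E_{14}$. Hence $M_{\rm fin}$ is the sum of two copies of $S/(\lambda_1,\lambda_2)$, and every run returns two zero matrices of size $2\times2$. According to \cite{KP}, there is no common regular eigenvector at the origin. So on a common curve, the output can differ from the set of common regular eigenvalues.
\end{example}

\section{Three or more parameters}\label{sec:more}

For $k\ge3$ the hyperplane $H$ is no longer a curve, and $\HH^0(L)$ can have further terms besides those in (\ref{ses}). We show that the algorithm can then fail, and afterwards correct it.

Our first construction adds an equation that no point satisfies, but that noncommuting matrices can satisfy. It is a noncommutative form of the Rabinowitsch trick.

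\begin{lemma}\label{lem:rab}
Suppose that the tuple of a $k$-parameter problem has a nonempty summand $(I,G_1,\ldots,G_k)$ such that $\det(c_0I+\sum_jc_jG_j)$ has no linear factor. Then one can add a parameter $\lambda_{k+1}$ and a pencil $W_{k+1}$ with $\det W_{k+1}\equiv1$, so that the new tuple has a summand $(I,G_1,\ldots,G_k,G_{k+1})$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the unital algebra generated by the $G_j$. Every simple $\mathcal B$-module is a composition factor of its defining, faithful module. A one-dimensional factor would give a linear factor of the determinant. Hence $\mathcal B$ has no nonzero commutative quotient. So there is a noncommutative polynomial $g$ in the ideal generated by the commutators such that $g(G)=I$.

Write $g=rT^{-1}c$, where the row $r$, the column $c$ and the unit lower triangular matrix $T$ have entries of degree at most one. For a word $\lambda_{j_s}\cdots\lambda_{j_1}$ with $s\ge2$, one takes $c=\lambda_{j_1}e_1$, $r=\lambda_{j_s}e_{s-1}^T$, and $T$ bidiagonal with subdiagonal $-\lambda_{j_2},\ldots,-\lambda_{j_{s-1}}$. Linear combinations of words are obtained from direct sums. Put
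$$W_{k+1}=\begin{bmatrix}1&0&\lambda_{k+1}\\ c&T&0\\ 0&r&1\end{bmatrix}.$$
For commuting variables, $\det W_{k+1}=1+\lambda_{k+1}g=1$.

Expanding (\ref{Delta}) along the last column gives the new operator determinants
$$\Delta_j'=\Delta_j\otimes A_{k+1,k+1}\quad(j\le k),\qquad \Delta'_{k+1}=-\sum_{j=0}^k\Delta_j\otimes A_{k+1,j}.$$
They have a summand in which the first $k+1$ matrices have a single nonzero block, in the upper right corner, equal to $I,G_1,\ldots,G_k$ respectively. The last matrix is
$$-\begin{bmatrix}I&0&0\\ c(G)&T(G)&0\\ 0&r(G)&I\end{bmatrix}.$$
Its lower left $2\times2$ block submatrix is invertible because $g(G)=I$. We use it to eliminate the blocks above it and to its right. These operations leave the other matrices unchanged and split off the upper right corner as the required summand.\qed
\end{proof}

\begin{theorem}\label{thm:all}
For every $k\ge3$ there is a $k$-parameter problem without eigenvalues such that every run of the staircase algorithm returns nonempty matrices that do not commute. For $k\ge4$, all its pencils can be chosen regular.
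\end{theorem}

\begin{proof}
Matrices that satisfy the hypothesis of Lemma \ref{lem:rab} cannot commute, and further parameters can be added with scalar equations. By Lemma \ref{lem:steps}a), it suffices to satisfy that hypothesis with a two-parameter problem and with a three-parameter problem whose pencils are regular. We use the Pauli matrices
$$\sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\sigma_2=\begin{bmatrix}0&-{\rm i}\\{\rm i}&0\end{bmatrix},\qquad\sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

For two parameters take
$$W_1=\begin{bmatrix}\lambda_1I-\sigma_1&0\\ \lambda_2I-\sigma_2&0\end{bmatrix},\qquad W_2=\begin{bmatrix}\lambda_1I-\sigma_1&\lambda_2I-\sigma_2\\0&0\end{bmatrix}.$$
Put $P_j=\sigma_j\otimes I$ and $Q_j=I\otimes\sigma_j$. The two nonzero blocks give a summand with $D_0=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The matrices $G_j=D_jD_0^{-1}$ are
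$$G_1=\begin{bmatrix}P_1&0\\P_2-Q_2&Q_1\end{bmatrix},\qquad G_2=\begin{bmatrix}Q_2&P_1-Q_1\\0&P_2\end{bmatrix}.$$
For $(c_1,c_2)\ne0$, the matrix $c_1G_1+c_2G_2$ acts as $c_1Q_1+c_2Q_2$ on the subspace of vectors $(c_2v,-c_1v)$, and as $c_1P_1+c_2P_2$ on the quotient. Thus
$$\det(c_0I+c_1G_1+c_2G_2)=(c_0^2-c_1^2-c_2^2)^4.$$

For three parameters take $W_1=W_2=W_3=I+\sum_j\lambda_j\sigma_j$. Let $\Sigma_j$ be the sum of the actions of $\sigma_j$ on the three factors, and let $C$ be the cyclic shift of the factors. Multiplying out gives
$$\Delta_0=\pm2{\rm i}(C-C^{-1}),\qquad \Delta_j=-\Sigma_j\Delta_0,$$
where the sign depends on the direction of the shift. The eigenspaces of $C$ decompose this tuple. The eigenspace for $e^{2\pi{\rm i}/3}$ has dimension two. On it, $\Delta_0=\pm2\sqrt3\,I$, and the $\Sigma_j$ act as the $\sigma_j$ in a suitable basis. We obtain the summand $(I,-\sigma_1,-\sigma_2,-\sigma_3)$, whose determinant is $c_0^2-c_1^2-c_2^2-c_3^2$. Neither determinant has a linear factor.\qed
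\end{proof}

\begin{example}
The proof of Lemma \ref{lem:rab} only needs $g(G)$ to be invertible, and $\sigma_1\sigma_2-\sigma_2\sigma_1$ is invertible. So every run fails on the four-parameter problem
$$W_1=W_2=W_3=I+\sum_{j=1}^3\lambda_j\sigma_j,\qquad W_4=\begin{bmatrix}1&0&0&\lambda_4\\ \lambda_1&1&0&0\\ \lambda_2&0&1&0\\ 0&\lambda_2&-\lambda_1&1\end{bmatrix}.$$
Here $\det W_4\equiv1$, and the operator determinants have size $32\times32$.
\end{example}

The next construction works for regular pencils in three parameters and gives a spurious joint eigenvalue.

\begin{lemma}\label{lem:ghost}
There are unit triangular three-parameter pencils $W_i^\circ=I+N_i(\lambda)$ of sizes $3$, $21$ and $10$ whose operator determinants satisfy (\ref{rigid}).
\end{lemma}

\begin{proof}
Let $U$ and $U_2$ be the spaces of linear and quadratic forms in $u_1,u_2,u_3$. Let $P_j:U\to U_2$ be multiplication by $u_j$, and let $Q_j:U^*\to\CC$ be evaluation at $u_j$. Put $P=\sum\lambda_jP_j$ and $Q=\sum\lambda_jQ_j$. Each $V_i$ is the direct sum of the spaces in one row below, in degrees $0,1,\ldots$, and $N_i$ is given by the arrows:
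\begin{align*}
V_1:&\quad\CC\xrightarrow{\lambda_1}\CC\xrightarrow{\lambda_2}\CC,\\
V_2:&\quad U\xrightarrow{\lambda_2}U\xrightarrow{\lambda_1}U\xrightarrow{P}U_2\xrightarrow{\lambda_2}U_2,\\
V_3:&\quad U^*\xrightarrow{\lambda_2}U^*\xrightarrow{\lambda_1}U^*\xrightarrow{Q}\CC.
\end{align*}

In the rest of the proof we replace the $\lambda_j$ by exterior variables $\xi_j$, and let $N_i$ act on $V$. Then (\ref{Delta}) reads
\begin{align*}
N_1N_2N_3&=\xi_1\xi_2\xi_3\,\Delta_0,\\
\Omega:=N_1N_2+N_2N_3+N_3N_1&=-(\xi_2\xi_3\Delta_1+\xi_3\xi_1\Delta_2+\xi_1\xi_2\Delta_3).
\end{align*}
So $\Delta_0$ raises the total degree by three, and the other $\Delta_j$ raise it by two. We write $v_{abc}$ for the component of $v$ in multidegree $(a,b,c)$, and $e[abc]$ for an element $e$ placed in that multidegree. Elements of $U\otimes U^*$ and $U_2\otimes U^*$ are viewed as linear maps on $U$.

Let $\iota\in U\otimes U^*$ be the identity and put
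$$z=\iota[022]+\iota[121]+\iota[220]+\iota[112]+\iota[202].$$
Since $PQ\iota=\sum\xi_j\xi_lu_ju_l=0$, the five terms are mapped by $\Omega$ to
\begin{align*}
&\xi_1P\iota[132]+Q\xi_1\iota[123],\\
&\xi_2P\iota[231]+P\xi_1\iota[132]+\xi_1\xi_2\iota[222],\\
&P\xi_2\iota[231],\\
&\xi_2\xi_1\iota[222]+\xi_1Q\iota[123]+Q\xi_2\iota[213],\\
&\xi_2Q\iota[213].
\end{align*}
Their sum is zero, so $\Delta_jz=0$ for $j=1,2,3$. On the other hand,
$$w:=\Delta_0z=P_3\iota[232]-Q_3\iota[223]\ne0.$$

\emph{Claim 1. If $v$ is homogeneous of degree at most four and $\Omega v=0$, then $\Delta_0v\in\CC w$.}

The components of $\Omega v$ with first index $0$ give $N_2N_3v_{0bc}=0$, so the $v_{0bc}$ do not contribute to $\Delta_0v$. Any other contributing component needs first index $1$, and the factors $\xi_1,\xi_3$ must come from $N_2N_3$. In degree at most four this leaves $v_{121}$ and $v_{112}$, so
$$\Delta_0v=P_3v_{121}[232]-Q_3v_{112}[223].$$
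The equation $(\Omega v)_{033}=PQv_{022}=0$ says that $u_jv_{022}(u_l)=u_lv_{022}(u_j)$ for all $j,l$. Hence $v_{022}=\alpha\iota$ for a scalar $\alpha$. The equations
$$(\Omega v)_{132}=\xi_1P(v_{022}-v_{121})=0,\qquad(\Omega v)_{123}=\xi_1Q(v_{112}-v_{022})=0$$
now give $P_3v_{121}=\alpha P_3\iota$ and $Q_3v_{112}=\alpha Q_3\iota$. Thus $\Delta_0v=\alpha w$.

\emph{Claim 2. If $v$ has degree five and $\Omega v=(\omega_1\xi_2\xi_3+\omega_2\xi_3\xi_1+\omega_3\xi_1\xi_2)w$ with $\omega_j\in\CC$, then all $\omega_j$ are zero.}

From
$$(\Omega v)_{043}=\xi_2Qv_{032}=0,\qquad(\Omega v)_{142}=\xi_1\xi_2(v_{032}-v_{131})=0$$
we get $v_{131}(u_1)=0$. Comparing coefficients in
$$(\Omega v)_{232}=\xi_2Pv_{122}+P\xi_1v_{221}+\xi_1\xi_2v_{131}$$
gives
$$P_3v_{122}=\omega_1P_3\iota,\qquad P_3v_{221}=\omega_2P_3\iota,\qquad v_{131}=P_1v_{122}+P_2v_{221}+\omega_3P_3\iota.$$
As $P_3$ is injective, $v_{122}=\omega_1\iota$ and $v_{221}=\omega_2\iota$. So $v_{131}$ is multiplication by $\sum\omega_ju_j$. It annihilates $u_1$, which proves the claim.

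The space $X_*=X_*(\Delta)$ is graded, since its defining condition is invariant under scaling the part of degree $s$ by $t^s$. Its homogeneous parts satisfy $\Delta_jX_s\subset\Delta_0X_{s-1}$ for $j\ge1$. As $w$ has degree seven, Claim 1 and induction give $\Delta_0X_s=0$ for $s<4$ and $\Delta_0X_4\subset\CC w$. Claim 2 then gives $\Delta_jX_5=0$ for $j\ge1$. So $\sum_{j\ge1}\Delta_jX_*$ is zero in degree seven and does not contain $w$.\qed
\end{proof}

\begin{theorem}\label{thm:three}
For every $\mu\in\CC^3$ there is a three-parameter problem with $p_i=\lambda_i-\mu_i$ such that every two-phase run ends with a tuple that has the summand
$$(1,\mu_1,\mu_2,\mu_3)\oplus(1,0,0,0).$$
Thus the output has a spurious eigenvalue if $\mu\ne0$, and a wrong multiplicity if $\mu=0$.
\end{theorem}

\begin{proof}
Take $W_i=(\lambda_i-\mu_i)\oplus W_i^\circ\oplus(W_i^\circ)^T$. The scalar blocks give the first summand, and the steps act only on its complement. The complement has both the tuple of Lemma \ref{lem:ghost} and its transpose as summands. Lemma \ref{lem:steps}b) applies to row-first runs, and its transposed version applies to column-first runs.\qed
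\end{proof}

The case $\mu=0$ shows that testing the computed eigenvalues in (\ref{W}) is not enough to correct the output. The following procedure does correct it. It uses only arithmetic operations and rank decisions.
\begin{enumerate}
\item Take the output $\Gamma$ of any run. Factor out the smallest common invariant subspace that contains the images of all $\Gamma_j\Gamma_l-\Gamma_l\Gamma_j$ and all $p_i(\Gamma)$. The factors in each monomial may be taken in any order.
\item Let $\mathcal A$ be the unital algebra generated by the induced matrices. Let $\Gamma^{(0)}_j$ be the matrix of multiplication by the $j$th generator on $\mathcal A$.
\item For $i=1,\ldots,k$, let $\Gamma_j^{(i)}$ be the matrix induced by $\Gamma_j^{(i-1)}\otimes I$ on
$$\coker\Big(I\otimes A_{i0}+\sum_{l=1}^k\Gamma_l^{(i-1)}\otimes A_{il}\Big).$$
\end{enumerate}

\begin{theorem}\label{thm:repair}
Let (\ref{W}) have finitely many eigenvalues, of total multiplicity $\nu$. Then $\Gamma_1^{(k)},\ldots,\Gamma_k^{(k)}$ represent $M$, and all matrices $\Gamma_j^{(i)}$ have size at most $\nu$.
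\end{theorem}

\begin{proof}
By Lemmas \ref{lem:split} and \ref{lem:steps}a), $\Gamma$ has a diagonal block that represents $M$. The commutators and the $p_i(\Gamma)$ vanish on this block, so it survives step 1. Hence $\mathcal A=S/J$ for an ideal $J$ that contains $p_1,\ldots,p_k$ and annihilates $M$.

By right exactness of the tensor product, the $\Gamma_j^{(i)}$ represent
$$S/J\otimes_SF_1\otimes_S\cdots\otimes_SF_i.$$
This is a quotient of $M_i$, which has dimension $\nu$ by Lemma \ref{lem:mult}. For $i=k$ it equals $M/JM=M$.\qed
\end{proof}

\section{Bezout matrices}\label{sec:bez}

Let $f_1,\ldots,f_n\in\CC[t_1,\ldots,t_n]$, and take two further sets of variables $x$ and $y$. For a polynomial $f$ put
$$L_f(t)=f(x)+\sum_{j=1}^n(t_j-x_j)\frac{f(y_1,\ldots,y_{j-1},x_j,\ldots,x_n)-f(y_1,\ldots,y_j,x_{j+1},\ldots,x_n)}{x_j-y_j}.$$
Formula (\ref{Delta}), applied to the scalar equations $L_{f_i}(t)=0$, gives polynomials $\delta_0,\ldots,\delta_n$ in $x$ and $y$. Their coefficient matrices, with rows indexed by monomials in $x$ and columns by monomials in $y$, are the \emph{Bezout matrices} $B_0,\ldots,B_n$. Column operations in the determinant show that this agrees with \cite[Definition 2]{Cardinal}.

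Cardinal \cite{CardinalThesis} conjectured that an iterative reduction of these matrices computes the algebra $\CC[t]/(f_1,\ldots,f_n)$ whenever it is finite-dimensional. Mourrain \cite{Mourrain} proved this for a modified method, which our results do not affect.

We consider the process as it is described in \cite[Section 2.2]{Cardinal}. Apart from the removal of zero rows, it consists of column steps. It is asserted there (Propositions 6 and 7, Remark 9) to end with a nonsingular tuple whose output represents the quotient algebra. This assertion is false.

\begin{theorem}\label{thm:bez}
There is a square polynomial system with exactly one zero, which is simple, such that every two-phase run on its Bezout matrices returns a joint eigenvalue that is not a zero of the system.
\end{theorem}

\begin{proof}
Take the problem of Theorem \ref{thm:three} with $\mu=(1,1,1)$. After reordering bases, each pencil has the form $W=(\lambda_i-1)\oplus(I+N)$, with $N$ strictly lower triangular of some size $m$.

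For this pencil introduce variables $t_{ab}$, $0\le a<b\le m+1$, in lexicographic order, and regard them as the edges of a directed graph. Let $f$ be the sum, over all paths from $0$ to $m+1$, of the product of the edges. Define $\pi_a$ in the same way for paths from $0$ to $a$, and $\rho_b$ for paths from $b$ to $m+1$, with $\pi_0=\rho_{m+1}=1$. The variables increase along each path, so the definition of $L_f$ gives
$$L_f(t)=\sum_{a<b}\pi_a(y)\,t_{ab}\,\rho_b(x)-\sum_{a=1}^m\pi_a(y)\rho_a(x).$$

Add the linear equations $t_{ab}-\ell_{ab}(\lambda)=0$, where $\ell_{0,m+1}=\lambda_i-1$, $\ell_{ab}=-N_{ba}$ for $1\le a<b\le m$, and $\ell_{ab}=0$ otherwise. Modulo these equations, $f=\lambda_i-1$ and
$$L_f=\rho(x)^TW(\lambda)\pi(y),\qquad\pi=(1,\pi_1,\ldots,\pi_m)^T,\quad\rho=(1,-\rho_1,\ldots,-\rho_m)^T.$$
The entries of $\pi$ are linearly independent, as their terms of degree at most one show. The same holds for $\rho$.

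Do this for all three pencils with disjoint sets of edge variables. Together with $\lambda_1,\lambda_2,\lambda_3$ we get a square system whose only zero is simple and has $\lambda=\mu$. Since $L_h=h$ when $\deg h\le1$, the above substitutions are row operations in (\ref{Delta}). Up to a common sign, the Bezout polynomials for $1,\lambda_1,\lambda_2,\lambda_3$ are therefore
$$(\rho^{(1)}\otimes\rho^{(2)}\otimes\rho^{(3)})^T\Delta_j(\pi^{(1)}\otimes\pi^{(2)}\otimes\pi^{(3)}),\qquad j=0,\ldots,3.$$
By Cramer's rule, those for the edge variables are constant linear combinations of these four. Each of the two tensor products has linearly independent entries, because its factors involve disjoint variables.

So the Bezout tuple is equivalent to the direct sum of $\Delta$ and a zero tuple, with some linear combinations appended. As in Theorem \ref{thm:three}, every two-phase run returns a joint eigenvalue with $\lambda=0$.\qed
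\end{proof}

This system has many variables. The following inconsistent one can be checked by hand.

\begin{example}
Let $\kappa(s,\tau)=1+s\tau+s^2\tau^3+s^3\tau^4+s^4\tau^5$, and take the six polynomials
$$t_1,\qquad t_2,\qquad 1+t_2t_3\,\kappa(t_1,t_6),\qquad t_4-t_3t_6^2,\qquad t_5-t_3t_6^4,\qquad t_1t_6.$$
They have no common zero. Write $\tau=x_6$ and $\kappa'=(\kappa(x_1,\tau)-\kappa(y_1,\tau))/(x_1-y_1)$. The equations $L_{f_i}=0$ reduce to $t_1=t_2=0$, $t_6=\tau$, $t_4=\tau^2t_3$, $t_5=\tau^4t_3$ and
$$1-y_1x_2x_3\kappa'+(t_3-x_3)y_2\kappa(y_1,\tau)=0.$$
Up to the common factor $\pm y_1$ we obtain $\delta_1=\delta_2=0$ and
\begin{gather*}
\delta_0=y_2\kappa(y_1,\tau),\qquad\delta_3=x_3\delta_0-1+y_1x_2x_3\kappa',\\
\delta_4=\tau^2\delta_3,\qquad\delta_5=\tau^4\delta_3,\qquad\delta_6=\tau\delta_0.
\end{gather*}

The columns whose monomials do not contain $y_2$ are zero in $B_0$. The corresponding steps remove the rows $1,\tau^2,\tau^4$ and some multiples of $x_2$. Five columns remain, one for each $e\in\{0,1,3,4,5\}$. Their entries in $B_0,B_3,B_4,B_5,B_6$ are
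$$\tau^e,\qquad x_3\tau^e,\qquad x_3\tau^{e+2},\qquad x_3\tau^{e+4},\qquad\tau^{e+1}.$$
We can now make column steps with $e=0,1,4,5$, in this order. They remove $x_3\tau^3$, $x_3\tau^5$ and $x_3\tau^7$, but not $\tau^3$. Apart from zero rows, the result is $(1,0,\ldots,0)$. The process is thus completed by column steps alone, and it reports the origin as a root.
\end{example}

\section{Conclusion}

In exact arithmetic, the staircase algorithm solves every two-parameter eigenvalue problem with finitely many eigenvalues, whatever the multiplicities, the structure at infinity and the order of the steps. For three or more parameters it can return spurious eigenvalues, wrong multiplicities and noncommuting matrices. When there are finitely many eigenvalues, the correct answer is still a diagonal block of the output, and Theorem \ref{thm:repair} recovers it. The unmodified column reduction of Bezout matrices can fail in the same way.

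We have not settled whether a three-parameter problem with regular pencils and finitely many eigenvalues always admits some exact run that mixes row and column steps. The same question remains open for Bezout matrices. It would also be useful to know which linearizations of polynomial problems with $k\ge3$ need no correction.

\end{document}
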